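# Deterministic Linear Decision Trees of Linear Depth Cannot Approximate Weighted Matchings within 1 − o(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drake and Hougardy approximated maximum weight matchings in linear time with performance ratio $\frac23-\varepsilon$, and later work reached every constant below 1. We prove that this is the limit for deterministic algorithms that inspect real edge weights only through linear tests. For small $\varepsilon$ and every $n\ge\ln(1/\varepsilon)$, ratio $1-\varepsilon$ requires $\Omega(n\log\log\log(1/\varepsilon))$ tests on some cubic bipartite graph with at most $n$ vertices. Hence no such algorithm running in linear time has a ratio that tends to 1, however slowly.

## 1 Introduction

The weighted matching problem asks for a heaviest set of disjoint edges in a graph with $n$ vertices, $m$ edges and positive edge weights. An algorithm has *performance ratio* $r$ if its output always weighs at least $r$ times the optimum.

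Preis [12] obtained ratio $\frac12$ in linear time. Drake and Hougardy [4] reached $\frac23-\varepsilon$ by means of short augmentations, and Pettie and Sanders [11] reduced the time for this ratio to $O(m\log\varepsilon^{-1})$. Duan and Pettie [5] achieved $1-\varepsilon$ in time $O(m\varepsilon^{-1}\log\varepsilon^{-1})$. The remaining way to improve the ratio is to let it tend to 1 as the graph grows, while keeping the time linear.

The algorithm of [4] adds weights, multiplies them by constants and compares the results. We show that no deterministic algorithm of this kind achieves this last improvement. We count only comparisons, each of which may be an arbitrary linear test in all the weights. This is the model of *linear decision trees*. It does not cover randomization, products of weights, or operations on their bits.

**Main Theorem.** *For every sufficiently small $\varepsilon>0$ and every $n\ge\ln(1/\varepsilon)$ there is a cubic bipartite graph with between $n/2$ and $n$ vertices on which every deterministic linear decision tree with performance ratio $1-\varepsilon$ has depth $\Omega(n\log\log\log(1/\varepsilon))$. The implied constant is absolute. In particular, $O(m)$ linear tests cannot guarantee ratio $1-o(1)$.*

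Conversely, $O(m\log\varepsilon^{-1})$ tests suffice (Lemma 1). The precise dependence on $\varepsilon$ remains open.

We know of no earlier bound in this model showing that the number of tests per edge, on arbitrarily large graphs, must grow as $\varepsilon$ decreases. Counting outputs cannot show this, since there are at most $2^m$ matchings. Neither can the face counting method of Yao and Rivest [15], since a bipartite matching polytope has at most $2^{m+n}$ faces. A similar obstacle is known for shortest paths [6]. Lower bounds that grow with $1/\varepsilon$ are known for other resources, such as streaming passes [8].

Our graph consists of many copies of an expander of large girth. An adversary starts with equal weights. It changes them only by vertex potentials and on a sparse set of edges, so most copies retain an alternating cycle of gain zero. An accurate algorithm must resolve these ties. The girth allows a sparse random edge set to hide them from any one test with constant probability.

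The main difficulty is that the number of copies is unbounded while $\varepsilon$ is fixed. A test may mix all copies, and a few tests can determine such a mixture far more precisely than $\varepsilon$. We therefore describe the adversary's remaining freedom by a Euclidean norm. An amortized analysis keeps this norm in a state where sparse moves are available in every direction. We then balance the moves so that all earlier answers stay valid, while the history of the norm can be described with constantly many bits per test.

Several ingredients have precedents. Atalig et al. [1] mask comparisons by potentials in a restricted model for shortest paths, and Zadeh [16] uses large girth in a comparison bound for spanning trees. Log-determinants and leverages appear in Vaidya's cutting plane method [14]. Our random walk, which slows down near endangered constraints, is inspired by the discrepancy algorithm of Lovett and Meka [9].

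Section 2 fixes the model and the graphs. Section 3 constructs the norms and the moves. Section 4 describes the adversary and proves the Main Theorem.

## 2 Preliminaries

A *linear decision tree* for a fixed graph branches at each inner node on the sign ($-$, $0$ or $+$) of an affine function of the weights. Each leaf is labeled with a matching. A routine rounding argument gives an upper bound.

**Lemma 1.** *For $0<\varepsilon\le\frac12$, every graph has a linear decision tree with ratio $1-\varepsilon$ and depth $O(m\log\varepsilon^{-1})$.*

*Proof.* With $O(m)$ comparisons, the algorithm of [12] finds a matching $M_0$ such that every edge $e$ meets an edge $\pi(e)\in M_0$ that is at least as heavy. Let $W=w(M_0)$. For each $e\in M_0$ find, with $i+1$ tests, the least $i\ge0$ such that $w(e)\le u_e:=2^iW/m$. As $i\le m\,w(e)/W$, this takes $O(m)$ tests. Moreover $\sum_{e\in M_0}u_e\le3W$.

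By binary search, round each $w(e)$ down with error at most $\varepsilon u_{\pi(e)}/6$. The map $\pi$ is at most two-to-one on any matching, so every matching loses at most $\varepsilon W$. Output an optimum for the rounded weights. □

Morgenstern [10] constructed, for every even $i\ge2$, a cubic graph on $n_i=2^{3i}-2^i$ vertices with girth at least $\frac23\log_2n_i$, in which all eigenvalues but the largest have absolute value at most $2\sqrt2$. Let $H$ be the bipartite double cover of such a graph and let $k$ be its number of edges. Throughout, $k$ is larger than a suitable absolute constant. The girth of $H$ is at least
$$g:=\lfloor\tfrac12\ln k\rfloor .$$
By the eigenvalue bound, every bisection of $H$ cuts at least $(3-2\sqrt2)|V(H)|/4>k/36$ edges.

**Lemma 2.** *If $M$ is a perfect matching of $H$ and $X$ is a set of at most $k/200$ edges, then some $M$-alternating cycle avoids $X$.*

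*Proof.* Direct the edges of $M$ from one color class to the other, and all other edges the opposite way. Value 2 on $M$ and value 1 elsewhere is a circulation. If no alternating cycle avoids $X$, then $H-X$ is acyclic. All arcs entering the first half of a topological order then belong to $X$, so at most $2|X|$ arcs leave that half. This bisection cuts at most $3|X|<k/36$ edges, a contradiction. □

A *$p$-random set* contains each edge independently with probability $p$. From now on $p:=1/g$. We write $\chi_e$ for the unit vector of an edge $e$. The *star* of a vertex is the sum of the unit vectors of its three edges.

**Lemma 3.** *Let $r\in\mathbb R^{E(H)}$ and let $Y$ be $p$-random. With probability at least $\frac12$ there is a vector $u$, either a star or some $\chi_e$ with $e\in Y$, such that $|r\cdot u|\ge\|r\|_\infty/(4g)$.*

*Proof.* Put $\tau=\|r\|_\infty/(4g)$ and suppose that no star qualifies. It suffices to show that $U=\{e:|r_e|\ge\tau\}$ has at least $g$ edges.

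Otherwise $U$ is a forest. Choose $e$ with $|r_e|=\|r\|_\infty$, and let $S$ be the vertex set of the component of $U-e$ containing one end of $e$. Then $|S|<g$, and $e$ is the only edge of $U$ leaving $S$. Add the stars of $S$, with opposite signs on the two color classes. Edges inside $S$ cancel, so $|r_e|\le|S|\tau+3|S|\tau<\|r\|_\infty$, a contradiction. □

Let $G$ consist of $N\ge1$ disjoint copies of $H$, with edge sets $E_1,\dots,E_N$. Its edge set $E$ has size $m=kN$. For $X\subseteq E$ let $L_X\subseteq\mathbb R^E$ be the span of all stars and all $\chi_e$ with $e\in X$. The *gain* of an $M$-alternating cycle is its weight outside $M$ minus its weight in $M$. If the cycle avoids $X$, its gain vanishes on $L_X$.

We use three classical inequalities.

- **Harris [7].** Two families of edge sets that are closed under taking supersets are nonnegatively correlated under any product measure.
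- **Burkholder [3].** There is an absolute constant $C_0$ such that martingale differences $y_t$ satisfy $\mathbb E(\sum y_t)^4\le C_0\,\mathbb E(\sum y_t^2)^2$.
- **Šidák [13].** A centered Gaussian vector $x$ satisfies $\Pr(|a_i\cdot x|<\sigma_i\text{ for all }i)\ge\prod_i\Pr(|a_i\cdot x|<\sigma_i)$.

## 3 Sparse Moves

Let $K\ge1$ be an absolute constant, to be fixed in Lemma 8. Put
$$B=2K+3,\qquad\lambda=\frac p{100},\qquad\kappa=\frac1{200g^2},\qquad\delta=\frac{\kappa^2}{800B}.$$

A *state* consists of a positive semidefinite matrix $J\in\mathbb R^{E\times E}$ and numbers $d_1,\dots,d_N\in(0,1]$. Initially $J=0$ and all $d_j=1$. Let $D$ be the diagonal matrix with $D_e=d_j$ for $e\in E_j$. Define
$$P=D^{-1}+J,\qquad\|x\|^2=x^\top Px,\qquad\operatorname{var}(q)=q^\top P^{-1}q .$$
The ordinary Euclidean norm is written $|z|$.

For a nonnegative diagonal matrix $T$ define
$$f(T)=\ln\det(I+T^{1/2}JT^{1/2}),\qquad S(T)=T^{1/2}(I+T^{1/2}JT^{1/2})^{-1}T^{1/2},$$
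and the *leverage* $\ell_e(T)=T_e\,\partial f/\partial T_e$. Note that $S(D)=P^{-1}$. With $A=J^{1/2}$ we have $f(T)=\ln\det(I+ATA)$ and $S(T)=T-TA(I+ATA)^{-1}AT$. These expressions give the standard formulas
$$q^\top S(T)q=\min_z\Big(|z|^2+\sum_eT_e(q-Az)_e^2\Big),\tag1$$
$$q^\top S(T)q=\max\Big\{(q\cdot x)^2:\ \operatorname{supp}x\subseteq\operatorname{supp}T,\ \ x^\top Jx+\sum_{T_e>0}\frac{x_e^2}{T_e}\le1\Big\},\tag2$$
$$\ell_e(T)=1-\frac{S(T)_{ee}}{T_e}=\max_{z\ne0}\frac{T_e(Az)_e^2}{|z|^2+\sum_{e'}T_{e'}(Az)_{e'}^2}\qquad(T_e>0).\tag3$$
Adding $\tau qq^\top$ to $J$ raises $f(T)$ by $\ln(1+\tau\,q^\top S(T)q)$. Also, $f$ is convex in the variables $\ln T_e$, because the determinant is a polynomial in the $T_e$ with nonnegative coefficients.

For $Y\subseteq E$ let $D^Y$ be diagonal with entries $D_e/p$ on $Y$ and zero elsewhere. Put $\operatorname{var}_Y(q)=q^\top S(D^Y)q$. In this section $Y$ is $p$-random, so (1) implies $\mathbb E\operatorname{var}_Y(q)\le\operatorname{var}(q)$. Write
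$$\Theta=f(D),\qquad\Theta'=\mathbb Ef(D^Y),\qquad R=\sum_j\ln(1/d_j).$$

A state is *balanced* if $\sum_{e\in E_j}\mathbb E\,\ell_e(D^Y)\le\lambda$ for all $j$. A vector $q$ is *deficient* if $\mathbb E\operatorname{var}_Y(q)<\operatorname{var}(q)/12$. A balanced state without deficient vectors is *regular*. The initial state is regular.

**Lemma 4.** *In a balanced state, $\sum_{e\in E_j}\ell_e(D)\le2\lambda$ for all $j$, and $\Theta\le2\Theta'$.*

*Proof.* We first show that in any state
$$\mathbb E\,\ell_e(D^Y)\ge\frac{\ell_e(D)}{1+\ell_e(D)/p}.\tag4$$
Take a maximizer $z$ in (3) for $T=D$, scaled to have denominator 1, and use it for $T=D^Y$. Given $e\in Y$, the numerator is $\ell_e(D)/p$ and the denominator has mean at most $1+\ell_e(D)/p$. Jensen's inequality yields (4).

In a balanced state the left side of (4) is below $p/2$, so $\ell_e(D)<p$. The number $\ell_e(tD)$ is a diagonal entry of $I-(I+tD^{1/2}JD^{1/2})^{-1}$ and is therefore nondecreasing in $t$. Applying (4) to $tD$ gives
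$$\ell_e(tD)\le2\,\mathbb E\,\ell_e(tD^Y)\qquad(0<t\le1).$$
The case $t=1$ proves the first claim. Summing over $e$ and integrating against $dt/t$ proves the second. □

A *step along* $q\ne0$ has two parts:

1. Add $\lambda qq^\top/\operatorname{var}(q)$ to $J$.
2. Replace $d$ by a minimizer of $\Theta'+\lambda R$ over all $d'$ with $0<d'_j\le d_j$ for all $j$.

A minimizer exists because $\Theta'\ge0$. The resulting state is balanced, since otherwise decreasing some $d_j$ would lower the objective. A step can only increase $P$ in the semidefinite order, and it divides $\operatorname{var}(q)$ by at least $1+\lambda$.

To *tighten along* $q$, make
$$\Lambda:=\lceil\ln(\delta^{-2})/\ln(1+\lambda)\rceil=O(g\ln g)$$
steps along $q$. Then make steps along deficient vectors as long as any exist. All choices follow a fixed rule. Tightening multiplies $\operatorname{var}(q)$ by at most $\delta^2$.

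**Lemma 5.** *Starting from the initial state, every tightening terminates. After $t$ tightenings the state is regular and $\ln\det P\le2k\Lambda t$.*

*Proof.* Consider a step along $q$ from a balanced state. Its first part raises $\Theta$ by $\ln(1+\lambda)\ge\lambda/2$. By (3), it decreases no leverage $\ell_e(D)$, and it raises their sum by
$$\frac{\lambda}{1+\lambda}\cdot\frac{q^\top P^{-1}D^{-1}P^{-1}q}{\operatorname{var}(q)}\le\lambda .$$
The leverages in each copy now sum to at most $3\lambda$. By convexity, the second part lowers $\Theta$ by at most $3\lambda$ times the increase of $R$. Hence every step raises $\Theta+3\lambda R$ by at least $\lambda/2$.

The same step raises $\Theta'+\lambda R$ by at most $\lambda\,\mathbb E\operatorname{var}_Y(q)/\operatorname{var}(q)$. This is at most $\lambda$, and at most $\lambda/12$ if $q$ is deficient.

Suppose $s$ steps have been made at some moment during the first $t$ tightenings. Lemma 4 gives
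$$\lambda s/2\le\Theta+3\lambda R\le3(\Theta'+\lambda R)\le3\lambda(\Lambda t+s/12).$$
Thus $s\le12\Lambda t$, which proves termination, and $\Theta'+\lambda R\le2\lambda\Lambda t$. Finally,
$$\ln\det P=\Theta+kR\le(k/\lambda)(\Theta'+\lambda R)\le2k\Lambda t.\qquad\square$$

For $Z\subseteq E$ let $C^Z$ be the positive semidefinite matrix with range $L_Z$ given by
$$q^\top C^Zq=\max\{(q\cdot x)^2:\ x\in L_Z,\ \|x\|\le1\}.$$
Then $C^Z\preceq P^{-1}$, and $C^Z$ decreases when $P$ increases. The next lemma is where the girth enters.

**Lemma 6.** *In a regular state, for every $q\neq0$ and a $2p$-random set $Z$,*
$$\Pr\big(q^\top C^Zq\ge\kappa^2\operatorname{var}(q)\big)\ge\tfrac1{100}.$$

*Proof.* Normalize so that $\operatorname{var}(q)=1$. By monotonicity we may replace $Z$ by $Y\cup Y'$, where $Y$ and $Y'$ are independent and $p$-random.

Take the minimizer $z$ in (1) for $T=D$ and put $s_e=D_e(q-Az)_e^2$. Then
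$$|z|^2+\sum_es_e=1\qquad\text{and}\qquad\operatorname{var}_Y(q)\le|z|^2+\sum_{e\in Y}s_e/p.$$
The family $\mathcal F=\{Y:\operatorname{var}_Y(q)\ge1/24\}$ is closed under supersets. Since $q$ is not deficient,
$$\frac1{12}\le\mathbb E\operatorname{var}_Y(q)\le\frac1{24}+|z|^2\Pr(Y\in\mathcal F)+\sum_es_e\Pr(Y+e\in\mathcal F).$$
Hence some edge $e^*$ satisfies $\Pr(Y+e^*\in\mathcal F)\ge1/24$. Let $E_j$ be its copy.

Balance says that $p\sum_{e\in E_j}\mathbb E\,\ell_e(D^{Y+e})\le\lambda$. So, except with probability at most $1/50$, we have $\ell_e(D^{Y+e})\le\frac12$ for all $e\in E_j$. With probability at least $1/48$ this holds together with $Y+e^*\in\mathcal F$. Fix such a set $Y$.

For $T=D^{Y+e}$, the quadratic form in the constraint of (2) is at least $p\|x\|^2$. Thus (2) and (3) provide

- for each $e\in E_j$, a vector $y^e$ supported on $Y+e$ with $y^e_e=1$ and $\|y^e\|\le\sqrt{2/d_j}$;
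- a vector $x$ supported on $Y+e^*$ with $q\cdot x\ge\frac15$ and $\|x\|\le\sqrt g$.

In particular $|x_{e^*}|\le\sqrt{gd_j}$. The vector $x'=x-x_{e^*}y^{e^*}$ is supported on $Y$, and $\|x'\|\le3\sqrt g$. If $|q\cdot x'|\ge\frac1{10}$, then $x'$ proves the desired inequality for every $Y'$.

Otherwise $|q\cdot y^{e^*}|\ge1/(10\sqrt{gd_j})$. Apply Lemma 3 in copy $j$ to the set $Y'$ and the vector with entries $r_e=q\cdot y^e$. With probability at least $\frac12$ it yields a vector $u$. Put $\hat u=\sum_eu_ey^e$. Then $\hat u-u$ is supported on $Y$, so $\hat u\in L_{Y\cup Y'}$. Moreover
$$\|\hat u\|\le5/\sqrt{d_j}\qquad\text{and}\qquad|q\cdot\hat u|\ge1/(40g^{3/2}\sqrt{d_j}).$$
Therefore $|q\cdot\hat u|\ge\kappa\|\hat u\|>0$. The overall probability is at least $1/96$. □

We now average these moves to control their effect on other linear functions. Put $\rho=4/\sqrt g$.

**Lemma 7.** *Tighten a regular state along $q$, and let $\operatorname{var}$ refer to the state before tightening. Let $s=\sqrt{\operatorname{var}(q)}$, let $\Delta^Z$ be the decrease of $C^Z$, and let $\Delta=\mathbb E\Delta^Z$ for $2p$-random $Z$. There are vectors $v(X)\in L_X$, $X\subseteq E$, such that for $\rho$-random $X$:*

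1. *$q\cdot v(X)\ge2B\delta s$ with probability at least $1/200$;*
2. *$(a\cdot v(X))^2\le\operatorname{var}(a)$ for all $a$ and all $X$;*
3. *$\mathbb E(a\cdot v(X))^4\le(a^\top\Delta a)^2$ for all $a$.*

*Proof.* Obtain $Z$ from $X$ by keeping each edge independently with probability $2p/\rho$. Then $Z$ is $2p$-random. Define
$$x(Z)=\Delta^Zq/s\in L_Z,\qquad v(X)=\mathbb E[x(Z)\mid X]\in L_X .$$
Always $q\cdot x(Z)\ge0$. On the event of Lemma 6 we have $q\cdot x(Z)\ge(\kappa^2-\delta^2)s\ge\kappa^2s/2$. With probability at least $1/200$ over $X$, this event has conditional probability at least $1/200$. Since $\kappa^2/400=2B\delta$, claim 1 follows.

Cauchy–Schwarz and $q^\top\Delta^Zq\le s^2$ give
$$(a\cdot x(Z))^2\le a^\top\Delta^Za\le\operatorname{var}(a).\tag5$$
This proves claim 2.

Claim 3 is a form of Bonami's inequality [2]. Expand $a\cdot x(Z)$ as a multilinear polynomial $F$ in the variables $(1_{e\in Z}-2p)/\sqrt{2p(1-2p)}$. By (5) and orthonormality, its squared coefficients sum to at most $a^\top\Delta a$. Taking the expectation given $X$ replaces the variables by
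$$\xi_e=\frac{2p}{\rho}\cdot\frac{1_{e\in X}-\rho}{\sqrt{2p(1-2p)}}.$$
These are independent and centered, with $|\xi_e|\le\frac12$.

It remains to show that $\mathbb EF(\xi)^4$ is at most the square of the sum of the squared coefficients. Write $F=F_0+\xi_eF_1$, where the coefficient vectors of $F_0$ and $F_1$ have lengths $\alpha$ and $\beta$. Induction on the number of variables and Hölder's inequality give
$$\mathbb EF^4\le\alpha^4+\tfrac32\alpha^2\beta^2+\tfrac12\alpha\beta^3+\tfrac1{16}\beta^4\le(\alpha^2+\beta^2)^2.\qquad\square$$

## 4 The Adversary

We use only weights of the form
$$w_e=1+\frac{x_e}{2kB},\qquad x\in[-B,B]^E.\tag6$$
Fix a linear decision tree for $G$ of depth at most $h$, where $h\ge m$. By removing constant tests and adding dummy tests, we may assume that every path has exactly $h$ tests, each of the form $q\cdot x+b$ with $q\ne0$.

The adversary keeps a point $c$, initially $0$, and a state as in Section 3. To keep earlier answers valid it uses *watches*. A watch is a pair $(a,\sigma)$ with $\operatorname{var}(a)\le\sigma^2$. Its *drift* is the change of $a\cdot c/\sigma$ since the watch was started. It also has a *clock*, initially zero. At the beginning we start the $m$ watches $(\chi_e,1)$.

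Each test is answered in one round of a game between the adversary and a *selector*, shown in Figure 1.

> **Round for the test $q\cdot x+b$**
>
> 1. Set $s:=\sqrt{\operatorname{var}(q)}$ and tighten along $q$. Let $\Delta$ and $v$ be as in Lemma 7.
> 2. The selector chooses an admissible set $X$.
> 3. If $|q\cdot c+b|<B\delta s$, the adversary chooses a sign and sets $c:=c\pm v(X)$.
> 4. Answer the test with the sign of $q\cdot c+b$.
> 5. Advance the clocks. For each expiring watch $(a,\sigma)$, in order of creation, tighten along $a$ and replace the watch by a new watch $(a,\sigma/2)$.
> 6. Start the watch $(q,\delta s)$.

**Fig. 1.** One round of the game.

We first define admissibility. For each current watch $(a,\sigma)$ put
$$u=a^\top\Delta a/\sigma^2,\qquad y=a\cdot v(X)/\sigma .$$
By Lemma 7, $|y|\le1$. If $u=0$, then $y=0$ for every $X$, and we ignore the round for this watch. The set $X$ is *admissible* if
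$$q\cdot v(X)\ge2B\delta s\qquad\text{and}\qquad\sum y^4/u\le400\sum u,\tag7$$
where the sums run over the current watches. By Lemma 7 and Markov's inequality, a $\rho$-random set is admissible with probability at least $1/400$. Whichever sign is chosen, after line 3 we have
$$|q\cdot c+b|\ge B\delta s.\tag8$$

Next we define expiry. In line 5 a clock advances from $\theta$ to $\theta+u$. It never exceeds 1, because the later decreases of $a^\top C^Za$ sum to at most $\sigma^2$. The *level* of the round for this watch is the least $i\ge0$ such that $(\theta,\theta+u]$ contains a multiple of $2^{-i}$. The watch *expires*, at *cost* $i+1$, if its absolute drift is now at least
$$b_i:=K\,\frac{i+1}{i+2}.$$
This rule favors expiry at clock values with short binary expansions.

Before each round, every current watch has absolute drift below $K$. So its absolute drift never exceeds $K+1$. Summing over its successive replacements, we obtain:
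$$\text{after a watch }(a,\sigma)\text{ is started, }a\cdot c\text{ changes by at most }2(K+1)\sigma=(B-1)\sigma.\tag9$$

The next proof is a dyadic chaining argument in the style of Kolmogorov's continuity criterion.

**Lemma 8.** *If the absolute constant $K$ is large enough, the adversary has a deterministic strategy that keeps the total cost at most $h$.*

*Proof.* Stop the game after the first round, if any, in which the total cost exceeds $h$. At most $m+h+h\le3h$ watches take part in the rounds played. By (7), the sum of $y^4/u$ over all rounds and watches is at most $1200h$.

Fix a strategy of the selector, and let the adversary choose independent uniform signs. An *$i$-block* of a watch is a maximal run of its consecutive non-ignored rounds that all have level at least $i$. During an $i$-block the clock advances by at most $2^{1-i}$. At the start of the block the absolute drift is at most $b_{i-1}$, where $b_{-1}=0$. So an expiry at level $i$ ends an $i$-block over which the drift changed by at least
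$$b_i-b_{i-1}=\frac K{(i+1)(i+2)}.$$

Number the watches by creation, and number their $i$-blocks by time. Whether a round belongs to a given block is known before its sign is drawn. Hence the change $\Gamma$ of the drift over a given block is a sum of martingale differences, each equal to $\pm y$ or $0$. Burkholder's inequality and Cauchy–Schwarz give
$$\mathbb E\Gamma^4\le C_0\,\mathbb E\Big(\sum y^2\Big)^2\le C_0\,2^{1-i}\,\mathbb E\sum y^4/u,$$
with the sums taken over the block. Apply Markov's inequality and sum over blocks and levels. The expected cost is at most
$$\frac{1200\,C_0h}{K^4}\sum_{i\ge0}2^{1-i}(i+1)^5(i+2)^4,$$
which is at most $h$ for a suitable absolute $K$.

Thus the selector has no strategy that forces a cost above $h$. The game is finite and has perfect information, so the adversary has a strategy that prevents it. □

Fix this strategy. We show that the selector can confine its choices to few edges.

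**Lemma 9.** *If $h\le m\ln g/12000$, there is a play in which the selected sets together contain at most $m/400$ edges.*

*Proof.* The *transcript* of a partial play lists, for each round, the answer and the watches that expire. It determines the tests, the states, the clocks and the admissible sets of the next round.

A complete transcript can be encoded as follows. Use $h$ bits for the answers, which are nonzero by (8). For each of the at most $3h$ watches, in order of creation, use one bit to say whether it expires. For an expiry at level $i$, add $i+1$ bits for the level and $i$ bits for the multiple of $2^{-i}$ that the clock passes in that round. The transcript can then be recovered round by round. By Lemma 8 the code has length at most $6h$, so there are at most $64^h$ complete transcripts.

For a transcript $\tau$, let $\mathcal U_\tau$ be the family of sets that contain all selected sets of some play with transcript $\tau$. Let $\mathcal A_\tau$ be the family of sets that contain an admissible set for the next round. Both families are closed under supersets. Writing $\mu$ for the law of a $\rho$-random set, Harris' inequality gives
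$$\mu(\mathcal U_\tau\cap\mathcal A_\tau)\ge\mu(\mathcal U_\tau)/400 .$$
Every set in this intersection belongs to $\mathcal U_{\tau'}$ for some extension $\tau'$ of $\tau$ by one round. By induction, the values $\mu(\mathcal U_\tau)$ of the complete transcripts sum to at least $400^{-h}$. One of them is therefore at least $25600^{-h}\ge e^{-11h}$.

On the other hand, for large $g$,
$$\mu\{X:|X|>m/400\}\le2^m\rho^{m/400}\le e^{-m\ln g/1000}<e^{-11h}.$$
So for some complete transcript, $\mathcal U_\tau$ contains a set of size at most $m/400$. □

**Theorem 1.** *For sufficiently large $k$ and every $N\ge1$, each linear decision tree for $G$ with performance ratio $1-e^{-k^4}$ has depth greater than $m\ln g/12000$.*

*Proof.* Suppose not. Put $\varepsilon=e^{-k^4}$ and $h=\lfloor m\ln g/12000\rfloor$, which is at least $m$ for large $k$. Take the play from Lemma 9. Its final point $c$ lies in $L_X$ for a set $X$ with $|X|\le m/400$. Let $M$ be the matching at the leaf reached.

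Let $(q_t,\sigma_t)$ be the watch started in line 6 of round $t$, and put
$$Q=\{x:\ |x_e|<1\text{ for all }e,\quad|q_t\cdot x|<\sigma_t\text{ for all }t\}.$$
By (8) and (9), every point of $c+Q$ lies in $[-B,B]^E$ and reaches this leaf. We derive contradictory bounds on the volume of $Q$.

*Lower bound.* Let $P$ be the final matrix. By Šidák's inequality, a centered Gaussian vector with covariance $P^{-1}$ lies in $Q$ with probability at least $2^{-m-h}\ge4^{-h}$. Its density is at most $\sqrt{\det P}$. There were at most $2h$ tightenings, so Lemma 5 gives
$$\operatorname{vol}Q\ge4^{-h}e^{-2k\Lambda h}\ge e^{-k^2m}.\tag{10}$$
Here we used $\Lambda=O(g\ln g)$, $h\le m\ln g$ and $g\le\ln k$.

*Upper bound.* For weights of the form (6) the optimum is at most $m/2$. Thus $M$ loses at most $\varepsilon m/2$ at every point of $c+Q$. Each copy in which $M$ is not perfect contributes a loss of at least $\frac23$, so there are at most $N/4$ such copies. At most $N/2$ copies contain more than $k/200$ edges of $X$. By Lemma 2 there are $r\ge N/4$ alternating cycles, in distinct copies, that avoid $X$.

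Let $\gamma_1,\dots,\gamma_r$ be their gains, viewed as linear functions. They vanish at $c$ and at the all-ones vector. At the input $c+x$, the $i$-th cycle therefore has gain $\gamma_i(x)/(2kB)$. All cycles of positive gain can be augmented simultaneously. Doing so at $c+x$ and at $c-x$ shows that
$$\sum_{i=1}^r|\gamma_i(x)|\le2kB\varepsilon m\qquad\text{for all }x\in Q.$$
Replacing one coordinate of each cycle by its gain preserves volume. Hence
$$\operatorname{vol}Q\le2^m\,\frac{(4kB\varepsilon m)^r}{r!}\le2^m\,(44Bk^2\varepsilon)^{m/(4k)}<e^{-k^2m}$$
for large $k$. This contradicts (10). □

It remains to choose $k$ and $N$.

*Proof of the Main Theorem.* Consecutive available values of $k$ have bounded ratio. Choose the largest one with $k^4\le\ln(1/\varepsilon)$. Then $\varepsilon\le e^{-k^4}$ and $\ln g=\Omega(\log\log\log(1/\varepsilon))$. Since $n\ge k$, taking $N=\lfloor n/|V(H)|\rfloor$ gives a graph with between $n/2$ and $n$ vertices. Theorem 1 yields the stated depth.

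Finally, suppose an algorithm has ratio $1-\varepsilon(n)$ on graphs with $n$ vertices, where $\varepsilon(n)\to0$. Apply the bound with $\max\{\varepsilon(n),1/n\}$ in place of $\varepsilon$, adding isolated vertices if necessary. The number of tests per edge tends to infinity. □
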